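\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\St}{\mathrm{V}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Group-invariant moments hidden from\\ tomographic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an object $f:\R^n\to\R$ seen through $m$-dimensional tomographic projections at unknown Haar-uniform orientations. Balanov, Bendory and Edidin showed that its invariant moments of order $d\le m$ can be read from the projected moments of the same order. We ask whether projected moments of higher order always supply the invariant moments of order $d>m$, and prove that they do not. For every $m$ and every $n\ge (m+1)(m+4)/2$, we construct two smooth, compactly supported densities whose projections have the same law, but whose invariant moments of order $m+1$ differ. In twice that dimension there is a whole circle of such densities. Without compact support, such pairs exist for all $n>m$, including the cryo-EM case $(n,m)=(3,2)$. Thus the threshold $d\le m$ is optimal even when the entire law of the data is known, and identifying every compactly supported object requires $m>\sqrt{2n}-5/2$. We also prove a sharp sufficient condition that does not involve $n$. If the $j$-dimensional projections of a compactly supported object locally determine their orientation, then its $(j+1)$-dimensional projections determine the object, while its $j$-dimensional projections need not.
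\end{abstract}

\section{Introduction}

In tomography with unknown viewing directions, one tries to recover a function $f:\R^n\to\R$ from independent samples of
\begin{equation}\label{eq:model}
Y=P(R\cdot f)+\xi .
\end{equation}
Here $R$ is an unobserved Haar-uniform element of $\SO(n)$, the operator $P$ integrates out all but $m<n$ coordinates, and $\xi$ is independent noise. The case $(n,m)=(3,2)$ is the basic model of cryo-electron microscopy (cryo-EM). Rotating or reflecting $f$ does not change the law of $Y$, so the goal is to recover the $\Or(n)$-orbit of $f$.

Balanov, Bendory and Edidin~\cite{BBE} compared this model with the one in which $P$ is absent. Extending a theorem of Kam~\cite{Kam}, they proved that for $d\le m$ the $d$-th moment of the projections determines the full $d$-th invariant moment of $f$. Their theorem applies to every object and in every ambient dimension. For $d>m$ their argument stops, since $d$ frequencies no longer fit in one Fourier slice. As they point out, this alone does not make the object unidentifiable. Information missing at order $d$ might reappear at a higher order. This leads to our question: \emph{can moment order be traded for projection dimension?} For example, do the projected moments of all orders, taken together, always determine the full moment of order $m+1$?

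Earlier work suggests that they might. In cryo-EM, the common lines of generic projections reveal their relative orientations, and hence the object~\cite{Gon,vH}. In suitable finite-dimensional models, three projected moments identify a generic volume locally~\cite{Ban,Fan} and even globally~\cite{Prov}, although $3>m$. Panaretos~\cite[Theorem~3.1]{Pan} states an identifiability theorem for all bounded, centered, compactly supported densities on $\R^3$; see Remark~\ref{rem:ellipsoid}. The negative results we know of concern scalar data, such as the distribution of the areas of sections of a convex body~\cite{KYZ}. To our knowledge, for no $m\ge2$ were two distinct $\Or(n)$-orbits known to produce the same law in~\eqref{eq:model}.

We answer the question in the negative, for every $m$. Our main result, Theorem~\ref{thm:main}, gives smooth, compactly supported, band-limited densities in dimension $(m+1)(m+4)/2$ whose projections have the same law and whose full moments already differ at order $m+1$. So no fixed projection dimension identifies all compactly supported objects. In twice that dimension even local identifiability fails. For Schwartz densities, Theorem~\ref{thm:schwartz} gives such a pair whenever $n>m$. In the positive direction, Theorem~\ref{thm:positive} extends the common-lines principle to slices of any dimension and to degenerate objects. The examples of Theorem~\ref{thm:main} show that its first condition is sharp.

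The idea is to let the symmetry relating two objects depend on the slice. Write a frequency as $(x,y)$ with $x\in\R^{m+1}$. Along any $m$-dimensional slice, $x$ stays in a hyperplane. Applying the reflection in that hyperplane to $y$ alone preserves all inner products between $x$ and a basis constructed from $y$, but reverses the orientation of that basis. A single slice therefore cannot tell the two orientations apart, whereas $m+1$ independent frequencies can.

\section{Preliminaries}

\paragraph{Notation.}
An \emph{object} is a real function $f\in L^1(\R^n)$, and a \emph{density} is a nonnegative object of integral one. We put $\widehat f(\omega)=\int f(u)e^{-i\langle\omega,u\rangle}du$ and $(Q\cdot f)(u)=f(Q^{-1}u)$. Two objects are \emph{congruent} if they lie in the same $\Or(n)$-orbit. A \emph{frame} is an element of the Stiefel manifold $\St_{n,m}$ of $n\times m$ matrices with orthonormal columns. Unless stated otherwise, $1\le m<n$.

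\subsection{The projected law and the moment tensors}

Let $U\in\St_{n,m}$ consist of the first $m$ columns of $R^{-1}$. The Fourier slice theorem~\cite[Theorem~2.1]{BBE} says that
\begin{equation}\label{eq:slice}
\widehat{P(R\cdot f)}=\widehat f\circ U .
\end{equation}
When $R$ is Haar-uniform, $U$ follows the uniform distribution on $\St_{n,m}$, which is $\Or(n)$-invariant.

\begin{definition}[Projected law and invariant moments]
The \emph{projected law} $\Law_m(f)$ is the law of $P(R\cdot f)$ in $L^1(\R^m)$, for $R$ Haar-uniform on $\SO(n)$. The full and projected moments of order $d$ are
\[
M^{(d)}_{f,\mathrm{full}}(\omega^1,\dots,\omega^d)=\E\prod_{j=1}^d\widehat f(R^{-1}\omega^j),
\qquad
M^{(d)}_{f,\mathrm{proj}}(\eta^1,\dots,\eta^d)=\E\prod_{j=1}^d\widehat f(U\eta^j).
\]
We write $\overline M^{(d)}_f$ for the first expectation taken over $\Or(n)$ instead of $\SO(n)$.
\end{definition}

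The projected law determines the projected moments of all orders, as well as the law of the noisy observation~\eqref{eq:model}. The tensor $\overline M^{(d)}_f$ is the average of $M^{(d)}_{f,\mathrm{full}}$ and its mirror image. Hence $\overline M^{(d)}_f\ne\overline M^{(d)}_g$ implies both that the full moments differ and that $f$ and $g$ are not congruent. In particular, it excludes the familiar ambiguity of handedness.

\subsection{Slice-dependent symmetries}

Our first lemma produces objects with equal projected laws.

\begin{lem}\label{lem:symmetry}
Let $H\subset\Or(n)$ be a compact subgroup, and let $h:\St_{n,m}\to H$ be a Borel map with $h(QU)=h(U)$ for all $Q\in H$. If $\widehat g\circ U=\widehat f\circ(h(U)U)$ for every frame $U$, then $\Law_m(f)=\Law_m(g)$.
\end{lem}

\begin{proof}
By~\eqref{eq:slice}, it suffices to show that $h(U)U$ is uniform when $U$ is. Let $Q$ be Haar-uniform on $H$ and independent of $U$. Since $QU$ is uniform, $h(U)U$ has the law of $h(QU)QU=h(U)QU$. Conditionally on $U$, the element $h(U)Q$ is Haar-uniform on $H$. So $h(U)QU$ has the law of $QU$.
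\end{proof}

\subsection{Densities built from polynomials}

The second lemma stores a list of polynomials in one compactly supported density. It uses the standard device of applying differential operators to a bump function; compare~\cite{CFR}.

\begin{lem}\label{lem:realize}
Fix degrees $l_1,\dots,l_N\ge1$ and a bounded set of lists $p=(p_1,\dots,p_N)$ of real homogeneous polynomials of these degrees on $\R^n$. There are smooth densities $f_p$, with mean zero and support in the unit ball, such that
\begin{equation}\label{eq:realize}
\widehat f_p(\omega)=\phi_0(|\omega|)+\sum_{a=1}^N\phi_a(|\omega|)\,p_a(\omega).
\end{equation}
The functions $\phi_a$ do not depend on $p$, and $\phi_0(r),r^{l_1}\phi_1(r),\dots,r^{l_N}\phi_N(r)$ are linearly independent on $(0,\infty)$. Consequently, there are finitely many radii $r_s>0$ and constants $c_{as}$, independent of $p$, with
\begin{equation}\label{eq:readout}
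p_a(\omega)=|\omega|^{l_a}\sum_s c_{as}\,\widehat f_p\bigl(r_s\omega/|\omega|\bigr),\qquad \omega\neq0 .
\end{equation}
\end{lem}

\begin{proof}
Take smooth radial densities $\rho,\psi$ supported in the unit ball, with $\rho>0$ on the support of $\psi$. Choose integers $N_a\ge1$ such that the numbers $l_a+2N_a$ are distinct, and set
\[
f_p=\rho+\varepsilon\sum_a\Delta^{N_a}p_a(\partial)\psi .
\]
For small $\varepsilon>0$ these are all densities with mean zero. They satisfy~\eqref{eq:realize} with $\phi_0=\widehat\rho$ and $\phi_a(r)=\varepsilon\, i^{l_a+2N_a}r^{2N_a}\widehat\psi(r)$. The listed functions are linearly independent because their orders of vanishing at $r=0$ are distinct. Their evaluation matrix at some $N+1$ positive radii is therefore invertible, which gives~\eqref{eq:readout}.
\end{proof}

The densities $f_p$ are band-limited, in the sense that they lie in a finite-dimensional rotation-invariant space of functions.

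\section{Main results}

We first construct compactly supported objects with a common projected law. We then remove the restriction on $n$, at the price of compact support. Finally, we give conditions under which the projected law does determine the orbit.

\subsection{Compactly supported objects with the same projected law}

\begin{thm}[The projected law misses the moment of order $m+1$]\label{thm:main}
Let $m\ge1$.
\begin{enumerate}
\item If $n\ge(m+1)(m+4)/2$, there are smooth, compactly supported, band-limited densities $f_1,f_{-1}$ on $\R^n$, with mean zero, such that
\[
\Law_m(f_1)=\Law_m(f_{-1})\qquad\text{and}\qquad \overline M^{(m+1)}_{f_1}\ne\overline M^{(m+1)}_{f_{-1}} .
\]
\item If $n\ge(m+1)(m+4)$, there is a continuous family $f_\zeta$ of such densities, indexed by the complex numbers of modulus one, for which $\Law_m(f_\zeta)$ is constant and the tensors $\overline M^{(m+1)}_{f_\zeta}$ are pairwise distinct.
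\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=m+1$. We prove both parts together. In the first, let $\mathbb F=\R$ and $H=\Or(k)$. In the second, let $\mathbb F=\C$ and $H=\mathrm U(k)$.

\emph{Step 1: the objects.}
Let $\mathcal Y$ be the real Euclidean space of pairs $y=(S,v)$, where $S\in\mathbb F^{k\times k}$ satisfies $S^*=-S$ and $v\in\mathbb F^k$. The group $H$ acts isometrically on $\mathcal Y$ by $h\cdot y=(hSh^{-1},hv)$. The Krylov matrix
\[
K(y)=[K_1(y),\dots,K_k(y)]=[v,Sv,\dots,S^{k-1}v]
\]
satisfies $K(h\cdot y)=hK(y)$. Its determinant is not identically zero. Indeed, if $v=e_1$ and $S$ is tridiagonal with nonzero subdiagonal entries, then $K(y)$ is triangular and invertible.

The dimension of $\R^k\oplus\mathcal Y$ is $k(k+3)/2$ for $\mathbb F=\R$ and $k(k+3)$ for $\mathbb F=\C$. By the assumption on $n$, we may write
\[
\R^n=\R^k\oplus\mathcal Y\oplus\R^{n'},\qquad \omega=(x,y,z),
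\]
with $n'\ge0$. We regard $H$ as a subgroup of $\Or(n)$ that acts on $y$ and fixes $x$ and $z$.

For $\zeta\in\mathbb F$ with $|\zeta|=1$, let $p^\zeta$ be the list of the real and imaginary parts of the following homogeneous polynomials: the entries of
\begin{equation}\label{eq:invariants}
x,\qquad z,\qquad x^\top K,\qquad K^*K,\qquad K^*SK,
\end{equation}
and, for $1\le i\le k$,
\begin{equation}\label{eq:twisted}
q^\zeta_{i1}=\zeta\,\overline{\det K}\;x_i\,(x^\top K_1),
\qquad
q^\zeta_{ij}=x_i\,(x^\top K_j)\quad(2\le j\le k).
\end{equation}
Let $f_\zeta$ be the density that Lemma~\ref{lem:realize} assigns to $p^\zeta$. It depends continuously on $\zeta$. The polynomials~\eqref{eq:invariants} are included for later use in Proposition~\ref{prop:sharp}.

\emph{Step 2: the projected laws agree.}
Fix $\zeta$. For a frame $U$, let $U_x$ be the $k\times m$ matrix formed by its first $k$ rows. Since $m<k$, there is a unit vector $\nu\in\R^k$ with $\nu^\top U_x=0$. Choose it as a Borel function of $U_x$, and set
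\[
h(U)=I+(\bar\zeta-1)\nu\nu^\top\in H .
\]
The action of $H$ does not change $U_x$, so $h(QU)=h(U)$ for $Q\in H$.

Let $(x,y,z)$ lie in the column space of $U$. Then $x^\top h(U)=x^\top$. Replacing $y$ by $h(U)\cdot y$ therefore preserves $|\omega|$ and all of~\eqref{eq:invariants}. Since $\det h(U)=\bar\zeta$, it multiplies $\overline{\det K}$ by $\zeta$. Thus
\[
p^\zeta(x,y,z)=p^1(x,h(U)\cdot y,z).
\]
By~\eqref{eq:realize}, $\widehat f_\zeta\circ U=\widehat f_1\circ(h(U)U)$. Lemma~\ref{lem:symmetry} now gives $\Law_m(f_\zeta)=\Law_m(f_1)$.

\emph{Step 3: the moments of order $k$ differ.}
For $t\in[0,1]$, let $C$ be the $k\times k$ matrix with diagonal entries $1$ and all other entries $1-t$. It is positive definite for $t>0$. Let $\omega^j=(x^j,y^j,z^j)$, $1\le j\le k$, be centered jointly Gaussian vectors with $\E\,\omega^j(\omega^l)^\top=C_{jl}I_n$. Define
\[
T(\zeta)=\sum_{\sigma\in\mathfrak S_k}\sgn(\sigma)\;\E\prod_{j=1}^k q^\zeta_{\sigma(j),j}(\omega^j).
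\]
By~\eqref{eq:readout}, each product is a linear combination of products of $k$ values of $\widehat f_\zeta$, with coefficients depending only on the norms $|\omega^j|$. The joint law of the $\omega^j$ is $\Or(n)$-invariant, so we may average these products over $\Or(n)$. Hence $T(\zeta)$ is the value at $\overline M^{(k)}_{f_\zeta}$ of a linear functional that does not depend on $\zeta$. It remains to choose $t$ so that $T$ is injective.

By~\eqref{eq:twisted},
\[
T(\zeta)=\zeta\;\E\Bigl[\,\overline{\det K(y^1)}\;\det[x^1,\dots,x^k]\;\prod_{j=1}^k (x^j)^\top K_j(y^j)\Bigr].
\]
For fixed $b_1,\dots,b_k\in\C^k$, Wick's formula gives
\begin{align*}
\E\Bigl[\det[x^1,\dots,x^k]\prod_{j}(x^j)^\top b_j\Bigr]
&=\sum_{\tau\in\mathfrak S_k}\Bigl(\prod_j C_{j,\tau(j)}\Bigr)\det[b_{\tau(1)},\dots,b_{\tau(k)}]\\
&=\det C\cdot\det[b_1,\dots,b_k].
\end{align*}
Here we used that the $k$ factors of each monomial of the determinant involve distinct coordinates. They are therefore uncorrelated, and each must be paired with one of the $k$ linear forms. The family $(x^j)$ is independent of the family $(y^j)$, so
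\begin{equation}\label{eq:T}
T(\zeta)=\zeta\,\det C\cdot\E\Bigl[\,\overline{\det K(y^1)}\;\det[K_1(y^1),\dots,K_k(y^k)]\Bigr].
\end{equation}
The last expectation is a polynomial in $t$. At $t=0$ all the $y^j$ coincide, and it equals $\E|\det K(y^1)|^2>0$. For small $t>0$ we thus have $T(\zeta)=c\zeta$ with $c\ne0$.
\end{proof}

Formula~\eqref{eq:T} shows where the missing information lies. The factor $\det C$ vanishes exactly when the $m+1$ frequencies are linearly dependent, that is, when they fit in one slice.

\begin{corollary}[The projection dimension must grow with $n$]\label{cor:sqrt}
If $\Law_m$ determines every smooth, compactly supported density on $\R^n$ up to congruence, then $m>\sqrt{2n}-5/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} forces $2n<(m+1)(m+4)<(m+5/2)^2$.
\end{proof}

Non-identifiability also occurs in a standard parametric family, though in a dimension that grows much faster with $m$. The next example uses the Clifford systems of Ferus, Karcher and M\"unzner~\cite{FKM}. The symmetry now depends on the test function, an idea familiar from Gordon's construction of isospectral manifolds~\cite{Gor}.

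\begin{prop}[Gaussian mixtures]\label{prop:gauss}
For every $m$ there are $n>m$ and two non-congruent finite mixtures of centered Gaussians on $\R^n$ with the same projected law $\Law_m$. For $m=2$, five components in $\R^8$ suffice.
\end{prop}

\begin{proof}
Choose $N>\binom{m+1}2$ with $N\equiv1\pmod 4$. Take real symmetric matrices $\Gamma_1,\dots,\Gamma_N$ that anticommute pairwise and satisfy $\Gamma_a^2=I$; such systems exist for every $N$~\cite{FKM}. Their product is a symmetric involution commuting with each $\Gamma_a$. After restricting to one of its eigenspaces, we may assume that they act on $\R^n$ and that $\Gamma_1\cdots\Gamma_N=\pm I$. For a unit vector $u$ the vectors $\Gamma_au$ are orthonormal, so $n\ge N>m$. For $N=5$, one can use the standard basis of the traceless Hermitian $2\times2$ quaternionic matrices, acting on $\R^8$.

Let $g_\pm=\sum_a w_a\,\mathcal N(0,I\pm\frac12\Gamma_a)$, with distinct positive weights of sum one. Distinct Gaussian densities are linearly independent, so a congruence $Q$ would satisfy $Q\Gamma_aQ^\top=-\Gamma_a$ for all $a$. As $N$ is odd, this contradicts $\Gamma_1\cdots\Gamma_N=\pm I$.

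The projection of $g_\pm$ at the frame $U$ is $\sum_aw_a\,\mathcal N(0,I\pm\frac12U^\top\Gamma_aU)$. By the Cram\'er--Wold theorem, it suffices to show that $\sum_a\tr(B_aU^\top\Gamma_aU)$ has a symmetric distribution for all symmetric $m\times m$ matrices $B_1,\dots,B_N$. These matrices are linearly dependent, so $\sum_a\nu_aB_a=0$ for some unit vector $\nu$. The matrix $\Gamma=\sum_a\nu_a\Gamma_a$ is symmetric and orthogonal, and $\Gamma\Gamma_a\Gamma=2\nu_a\Gamma-\Gamma_a$. Replacing $U$ by $\Gamma U$ therefore changes the sign of the sum, and it preserves the law of $U$.
\end{proof}

\subsection{Optimality of the threshold in every dimension}

Compact support makes $\widehat f$ analytic, so the symmetry in Theorem~\ref{thm:main} had to come from an algebraic identity. For Schwartz objects we can instead use Fourier bumps that no slice meets all at once. We arrange them in a cycle with one twisted sign, in the spirit of the Cai--F\"urer--Immerman construction~\cite{CFI}. Localized perturbations are also a common source of counterexamples in geometric tomography~\cite{KYZ,RY,Zha}.

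\begin{thm}[Schwartz objects]\label{thm:schwartz}
For all $1\le m<n$ there are even Schwartz densities $f_+,f_-$ on $\R^n$ with $\Law_m(f_+)=\Law_m(f_-)$ and $\overline M^{(m+1)}_{f_+}\ne\overline M^{(m+1)}_{f_-}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:schwartz}]
Put $k=m+1$, and read the index $k+1$ as $1$. For $1\le j\le k$, let $D_j$ be the union of the closed balls of radius $1/(2\sqrt k)$ about $\pm je_j$. Let $\beta_j\ge0$ be a nonzero smooth function that is supported in $D_j$ and even in every coordinate. Define $u_j$ by
\[
\widehat u_j(\omega)=\omega_j\,\omega_{j+1}\,\beta_j(\omega).
\]
Then $u_j$ is a real, even Schwartz function of integral zero. There is a radial Schwartz function $\rho\ge\sum_j|u_j|$: convolve $x\mapsto\sup_{|x'|\ge|x|-1}\sum_j|u_j(x')|$ with a smooth radial density supported in the unit ball. With $c=1/\int\rho$, set
\[
f_\pm=c\,(\rho+u_1+\dots+u_{k-1}\pm u_k).
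\]

Every $m$-dimensional subspace $E$ misses some $D_j$. Indeed, there is a unit vector $\nu\in\operatorname{span}(e_1,\dots,e_k)$ orthogonal to $E$. Some coordinate satisfies $|\nu_j|\ge1/\sqrt k$, and then $\operatorname{dist}(\pm je_j,E)\ge1/\sqrt k$.

Let $H$ be the group of diagonal sign matrices, and let $h_j\in H$ change the signs of the first $j$ coordinates. For $j<k$, composition with $h_j$ changes the signs of $\widehat u_j$ and $\widehat u_k$ and fixes the other $\widehat u_i$. Composition with $h_k$ fixes all of them. In both cases $\widehat f_-=\widehat f_+\circ h_j$ outside $D_j$. Define $h(U)=h_j$, where $j$ is the least index such that the column space of $U$ misses $D_j$. The sets $D_j$ are $H$-invariant, so Lemma~\ref{lem:symmetry} applies and the projected laws agree.

To separate the moments, consider the matrices
\[
A_j(f)=\int_{||\omega|-j|<1/2}\widehat f(\omega)\Bigl(\omega\omega^\top-\frac{|\omega|^2}{n}I\Bigr)d\omega .
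\]
The number $\tr(A_1(f)\cdots A_k(f))$ is the integral of $\prod_j\widehat f(\omega^j)$ against an $\Or(n)$-invariant kernel, so it is determined by $\overline M^{(k)}_f$. Radial functions contribute nothing to $A_j$, and the $j$-th shell meets no $D_i$ with $i\ne j$. By parity,
\[
A_j(f_+)=a_j\,(e_je_{j+1}^\top+e_{j+1}e_j^\top),\qquad a_j=c\int\omega_j^2\,\omega_{j+1}^2\,\beta_j(\omega)\,d\omega>0 .
\]
These matrices have nonnegative entries, so the trace for $f_+$ is at least $a_1\cdots a_k>0$. Passing to $f_-$ changes the sign of $A_k$ only, and hence the sign of the trace.
\end{proof}

Together with~\cite{BBE}, the two theorems settle the question posed in the introduction.

\begin{corollary}[Moment order cannot replace projection dimension]\label{cor:threshold}
Let $1\le m<n$ and $d\ge1$. The law $\Law_m(f)$ determines $\overline M^{(d)}_f$ on the class of Schwartz densities if and only if $d\le m$. When $n\ge(m+1)(m+4)/2$, the same is true on the class of smooth, compactly supported densities. Both statements also hold for $M^{(d)}_{f,\mathrm{full}}$.
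\end{corollary}

\begin{proof}
For $d\le m$, the tensor $M^{(d)}_{f,\mathrm{proj}}$ determines $M^{(d)}_{f,\mathrm{full}}$ by~\cite[Theorem~3.1]{BBE}. Now let $d>m$. Since $\widehat f(0)=1$, setting $d-m-1$ frequencies equal to zero recovers $\overline M^{(m+1)}_f$ from $\overline M^{(d)}_f$. So the pairs in Theorems~\ref{thm:main} and~\ref{thm:schwartz} have different moments of order $d$.
\end{proof}

\subsection{A sharp sufficient condition for orbit recovery}

The common-lines method relies on recognizing a direction from the one-dimensional projection along it. The following numbers measure how badly such recognition fails.

\begin{definition}[Orientation ambiguity]
Let $f$ be a compactly supported object, and let $1\le j<n$. For $U\in\St_{n,j}$, put
\[
N_f(U)=\bigl\{A\in\R^{n\times j}:\ \langle U\eta,A\eta\rangle=0\ \text{ and }\ d\widehat f_{U\eta}(A\eta)=0\ \text{ for all }\eta\in\R^j\bigr\}.
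\]
We define $\delta_j(f)=\min_U\dim N_f(U)$.
\end{definition}

The space $N_f(U)$ is the kernel of the differential of $U\mapsto\widehat f\circ U$ on $\St_{n,j}$. By analyticity, the minimum is attained for almost every $U$. Thus $\delta_j(f)=0$ means that a typical $j$-dimensional projection determines its frame locally.

\begin{thm}[Orbit recovery independently of the ambient dimension]\label{thm:positive}
Let $f,g$ be non-congruent, compactly supported objects on $\R^n$, and let $m<n$. Assume one of the following:
\begin{enumerate}
\item $\delta_j(f)=0$ for some $1\le j<m$;
\item $m>\binom{\delta_1(f)+2}{2}$.
\end{enumerate}
Then, for almost every $R\in\SO(n)$, the projection $P(R\cdot f)$ differs from $P(R'\cdot g)$ for every $R'\in\SO(n)$. In particular, $\Law_m(f)$ and $\Law_m(g)$ are mutually singular.
\end{thm}

For $\delta_1(f)=0$ both conditions hold with $m=2$, which is the classical common-lines situation~\cite{Gon,vH}.

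\begin{proof}[Proof of Theorem~\ref{thm:positive}]
In the second case put $j=1$.

\emph{Step 1: reduction to polynomials.}
Let $F_l(\omega)=\int\langle\omega,u\rangle^lf(u)\,du$, so that $\widehat f=\sum_l(-i)^lF_l/l!$. Define $G_l$ from $g$ in the same way, and set
\[
F=(|\omega|^2,F_0,\dots,F_L),\qquad G=(|\omega|^2,G_0,\dots,G_L).
\]
The compact sets $\{Q\in\Or(n):F=G\circ Q\}$ decrease with $L$ and have empty intersection. So we can fix $L$ such that
\begin{equation}\label{eq:noQ}
F\ne G\circ Q\qquad\text{for all }Q\in\Or(n).
\end{equation}
Consider the polynomial map that sends $X\in\R^{n\times j}$ to the coefficients of $F\circ X$. As $L$ grows, the kernel of its differential at a frame decreases to $N_f$ of that frame. After increasing $L$, we may therefore assume that the differential has rank $nj-\delta_j(f)$ at some point.

Let $\Bbbk\subset\R$ be the countable field generated by the coefficients of $F$ and $G$. Call $U\in\St_{n,m}$ \emph{good} if no nonzero polynomial over $\Bbbk$ vanishes at all the matrices $UB$ with $B\in\R^{m\times m}$. A standard Gaussian $n\times m$ matrix has the form $UB$ with $U$ uniform, and it almost surely avoids countably many hypersurfaces. Hence almost every frame is good. We suppose that $U$ is good and that $F\circ U=G\circ V$ for some $V\in\St_{n,m}$, and derive a contradiction.

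\emph{Step 2: counting parameters.}
Choose $b_1,\dots,b_m\in\R^m$ whose $m^2$ coordinates are algebraically independent over $\Bbbk(U,V)$. Define
\[
w_i=(Ub_i,Vb_i)\in\R^{2n},\qquad \Bbbk_i=\Bbbk(w_1,\dots,w_i),\qquad s_i=\operatorname{trdeg}(\Bbbk_i/\Bbbk_{i-1})-n,
\]
with $\Bbbk_0=\Bbbk$. Since $U$ is good, the $nm$ coordinates of $Ub_1,\dots,Ub_m$ are algebraically independent over $\Bbbk$. Thus
\begin{equation}\label{eq:lower}
s_1+\dots+s_m\ge0 .
\end{equation}
Next, let $X=U[b_1,\dots,b_j]$ and $X'=V[b_1,\dots,b_j]$. By the Jacobian criterion, the coefficients of $F\circ X$ have transcendence degree at least $nj-\delta_j(f)$ over $\Bbbk$. They belong to $\Bbbk(X')$, because $F\circ X=G\circ X'$. So $\Bbbk_j=\Bbbk(X,X')$ has transcendence degree at most $\delta_j(f)$ over $\Bbbk(X')$. As $X'$ has $nj$ entries, we obtain
\begin{equation}\label{eq:upper}
s_1+\dots+s_j\le\delta_j(f).
\end{equation}

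\emph{Step 3: strict decrease.}
We claim that for $1\le i<m$,
\begin{equation}\label{eq:decrease}
s_{i+1}\le s_i,\qquad\text{with strict inequality if }s_i\ge0 .
\end{equation}
Let $\mathbb L$ be the algebraic closure of $\Bbbk_{i-1}$ in $\C$. Let $\mathfrak p$ be the ideal of polynomials over $\mathbb L$ that vanish on the real subspace $\Lambda=\{(U\eta,V\eta):\eta\in\R^m\}$. This ideal is homogeneous and stable under complex conjugation.

The coordinates of $b_i$ are algebraically independent over $\mathbb L(U,V)$, and so are those of $b_{i+1}$. Therefore $\mathfrak p$ is the ideal of all algebraic relations of $w_i$ over $\mathbb L$, and also that of $w_{i+1}$. Its zero set $W\subset\C^{2n}$ is thus an irreducible cone of dimension $n+s_i$, and $w_{i+1}$ has transcendence degree $n+s_i$ over $\mathbb L$. This gives $s_{i+1}\le s_i$.

Suppose that $s_{i+1}=s_i\ge0$. Then $(w_i,w_{i+1})$ has transcendence degree $2\dim W$ over $\mathbb L$, so it is a generic point over $\mathbb L$ of the irreducible variety $W\times W$. Since $w_i+w_{i+1}\in\Lambda\subset W$, it follows that $W+W\subset W$. Hence $W$ is a linear subspace. It is stable under conjugation, so $W_\R=W\cap\R^{2n}$ has real dimension $n+s_i\ge n$.

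The components of $F(\omega)-G(\omega')$ belong to $\mathfrak p$. In particular, $|\omega|=|\omega'|$ for $(\omega,\omega')\in W_\R$. The projection of $W_\R$ to the first factor is therefore injective, and so bijective. Thus $W_\R$ is the graph of some $Q\in\Or(n)$ with $F=G\circ Q$. This contradicts~\eqref{eq:noQ} and proves~\eqref{eq:decrease}.

\emph{Step 4: conclusion.}
In the first case, \eqref{eq:lower} and~\eqref{eq:upper} give $s_{j+1}+\dots+s_m\ge0$. By~\eqref{eq:decrease}, $s_{j+1}\ge0$, and then $s_1,\dots,s_j$ are all positive. This contradicts~\eqref{eq:upper}.

In the second case, write $\delta=\delta_1(f)$. Then $s_1\le\delta$, and~\eqref{eq:decrease} gives $s_i+1\le\max(\delta+2-i,0)$ by induction. Summing and using~\eqref{eq:lower}, we get
\[
m\le\sum_{i=1}^m(s_i+1)\le\binom{\delta+2}2,
\]
contrary to the assumption.
\end{proof}

\begin{remark}[Viewing distributions and the need for a hypothesis]\label{rem:ellipsoid}
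The mutual singularity in Theorem~\ref{thm:positive} persists if $f$ is viewed under any absolutely continuous distribution on $\SO(n)$ and $g$ under an arbitrary one.

Some hypothesis on $f$ is needed for singularity even when $(n,m)=(3,2)$, although~\cite[Theorem~3.1]{Pan} asserts it without one. The projection of the uniform density on a centered ellipsoid with covariance $\Sigma$ depends only on $U^\top\Sigma U$. If $\Sigma$ has distinct eigenvalues, the map $U\mapsto U^\top\Sigma U$ is a local diffeomorphism at a generic point of $\St_{3,2}$. So the projected laws of two nearby ellipsoids are not mutually singular. This example concerns singularity only, and does not contradict identifiability.
\end{remark}

We now show that $j<m$ cannot be weakened to $j\le m$ in the first condition, for any $m$. This is so even if one only asks that the two laws be different.

\begin{prop}[Sharpness]\label{prop:sharp}
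The densities of Theorem~\ref{thm:main}(1) satisfy $\delta_1(f_{\pm1})=\binom m2$ and $\delta_m(f_{\pm1})=0$.
\end{prop}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}, with $\mathbb F=\R$ and $f=f_{\pm1}$. By the linear independence in Lemma~\ref{lem:realize}, $A\in N_f(U)$ if and only if, for every $\eta$, the vector $A\eta$ is annihilated by the differentials at $U\eta$ of $|\omega|^2$ and of all the polynomials in $p^{\pm1}$. At a point $(x,y,z)$ with $\det K\ne0$, the common kernel of these differentials is
\begin{equation}\label{eq:kernel}
\{(0,\Omega\cdot y,0):\ \Omega^\top=-\Omega,\ \Omega x=0\},\qquad \Omega\cdot y=(\Omega S-S\Omega,\ \Omega v).
\end{equation}
Indeed, for such $\Omega$ the action of $e^{t\Omega}$ on $y$ preserves all the polynomials. Conversely, let $(\dot x,\dot y,\dot z)$ lie in the kernel. Then $\dot x=0$ and $\dot z=0$. Put $\Omega=\dot KK^{-1}$, so that $\dot v=\Omega v$. Differentiating $K^\top K$, $K^\top SK$ and $x^\top K$ gives, in turn, $\Omega^\top=-\Omega$, $\dot S=\Omega S-S\Omega$ and $\Omega x=0$.

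The equation $\Omega\cdot y=0$ implies $\Omega K=0$. So for $x\neq0$ the space~\eqref{eq:kernel} has dimension $\binom{k-1}2=\binom m2$. This proves the first claim, and the second when $m=1$. From now on $m\ge2$.

Let $Z$ be the cone in the complexification of $\mathcal Y$ on which $\operatorname{rank}K\le k-2$. A nonzero skew-symmetric matrix has rank at least two, so $\Omega\mapsto\Omega\cdot y$ is injective on complex skew-symmetric matrices whenever $y\notin Z$.

We show that $Z$ has codimension at least two. Otherwise it contains the zero set of an irreducible polynomial $q(S,v)$, which divides $\det K$ and is therefore homogeneous. A generic $S$ has $k$ distinct eigenvalues, and then $(S,v)\in Z$ forces two coordinates of $v$ in an eigenbasis to vanish. Hence $q(S,\cdot)$ is constant for generic $S$, and $q$ depends on $S$ alone. Restrict $q$ to tridiagonal matrices. Taking $v=e_1$, we see that it can vanish only when a subdiagonal entry does. The restriction is therefore a monomial of positive degree, and it vanishes whenever one particular entry does. Set that entry to zero and take the others real and generic. Then $S$ consists of two blocks with simple spectra that share at most the eigenvalue $0$. So $S$ has at least $k-1$ distinct eigenvalues, and $(S,v)\notin Z$ for generic $v$. This contradicts $q(S)=0$.

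Write $U\eta=(x(\eta),y(\eta),z(\eta))$, and choose $U\in\St_{n,m}$ with generic column space. Then $x(\eta)$ ranges over a hyperplane of $\R^k$, the polynomial $\det K(y(\eta))$ is nonzero, and $Z'=\{\eta\in\C^m:y(\eta)\in Z\}$ has codimension at least two. Let $A\in N_f(U)$. By~\eqref{eq:kernel}, $A\eta=(0,\dot y(\eta),0)$, where for generic real $\eta$
\[
\dot y(\eta)=\Omega(\eta)\cdot y(\eta),\qquad \Omega(\eta)\,x(\eta)=0 .
\]
For $\eta\notin Z'$, the first equation is a linear system for $\Omega(\eta)$ with injective coefficient matrix. Its solvability is expressed by the vanishing of minors, so it is solvable for all $\eta\in\C^m\setminus Z'$. By Cramer's rule, $\Omega(\eta)$ is a rational function that is regular outside $Z'$. Since $Z'$ has codimension at least two, $\Omega(\eta)$ is a polynomial. It is homogeneous of degree zero, and hence constant. A skew-symmetric matrix that annihilates a hyperplane is zero, so $A=0$.
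\end{proof}

In particular, consider the compactly supported objects with $\delta_1(f)\le\delta$, in all dimensions. Planar projections identify all of them if $\delta=0$, and fail to do so already for $\delta=1$.

\section{Discussion and outlook}

Corollary~\ref{cor:threshold} shows that the condition $d\le m$ of~\cite{BBE} marks a limit of the data. No statistic of the observations, at any noise level or sample size, recovers the next invariant moment for all objects. The obstruction survives smoothness, positivity, compact support and a finite band limit. By Proposition~\ref{prop:sharp}, it can occur even when a typical image locally determines its orientation relative to each of the competing objects. The examples are nevertheless special: by Theorem~\ref{thm:positive}, a compactly supported object can be unidentifiable for large $m$ only if its one-dimensional projections coincide along high-dimensional families of directions.

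Two quantitative problems remain open. The first is to find the least $m$ that identifies all compactly supported objects on $\R^n$. Corollary~\ref{cor:sqrt} gives a lower bound of order $\sqrt n$, but we have no nontrivial upper bound valid for all such objects. The second is the same problem for objects with $\delta_1(f)\le\delta$, uniformly in $n$. There, Proposition~\ref{prop:sharp} shows that $\binom m2>\delta$ is necessary, and Theorem~\ref{thm:positive} shows that $m>\binom{\delta+2}2$ is sufficient.

\end{document}
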